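# Marginal contraction rates and Bernstein–von Mises for the error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed design regression with independent nonparametric priors on the regression function and on the error density. The prior on the regression function is bounded and centred, and the true error density has a smooth logarithm and finite variance. Existing theory gives both parameters one joint contraction rate, the slower of the two. We assume the usual prior mass and entropy conditions and a bound on the frequencies in the density prior. We then prove that the marginal posterior of the error density contracts at its own rate, which can be as fast as the square of the rate $\varepsilon_n$ for the regression function. Under further regularity conditions the joint posterior is asymptotically, in total variation, the product of the two posteriors in which the other parameter is known. We apply these results to Dirichlet mixtures of normals and to log-spline priors. For the latter we obtain a Bernstein–von Mises theorem for the whole error distribution when $n\varepsilon_n^4\to0$. Neither the square nor this condition can be improved in the general theorems.

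**AMS subject classifications:** Primary 62G20; secondary 62C10, 62G08.

**Keywords and phrases:** Nonparametric regression, error density, marginal posterior, Dirichlet mixture, Bernstein–von Mises theorem, cavity method.

## 1. Introduction

Suppose that we observe
$$Y_i=f_0(x_i)+e_i,\qquad i=1,\dots,n,$$
where the $x_i$ are known points of an arbitrary set and the $e_i$ are independent with density $p_0$. Both $f_0$ and $p_0$ are unknown. We identify them by requiring $\sum_i f_0(x_i)=0$, so that the intercept is part of the errors. We put independent priors $\Pi_f$ and $\Pi_p$ on the two parameters and ask how the marginal posterior of $p$ behaves.

De Jonge and Van Zanten (2013) studied this question for normal errors with unknown standard deviation $\sigma$. They pointed out that general contraction theorems give $\sigma$ only the nonparametric rate $\varepsilon_n$ of the regression function. They proved that its posterior nevertheless behaves as if $f_0$ were known, provided that $n\varepsilon_n^4\to0$ and an entropy integral vanishes. For an adaptive spline prior on $[0,1]^d$, their conditions require $f_0$ to have smoothness $\beta>d$.

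The resulting credible intervals rely on normality, since the correct asymptotic variance depends on the kurtosis. The natural remedy is a nonparametric prior on $p$, and then the question returns for an infinite-dimensional parameter. Suppose that $\Pi_p$ achieves the rate $\delta_n$ when the errors are observed. The theory of Ghosal, Ghosh and Van der Vaart (2000) and Ghosal and Van der Vaart (2007) gives at best the rate $\varepsilon_n\vee\delta_n$ for the pair $(f,p)$. The univariate density thus inherits the curse of dimensionality of the regression function.

We show that the marginal posterior does much better. We assume throughout that $\Pi_f$ is bounded and centred, that $p_0$ has finite variance, and that $\log p_0$ has bounded derivatives of orders two to four.

1. If $\varepsilon_n^2\le\delta_n\le\varepsilon_n$, the marginal posterior of $p$ contracts in $L^1$ at the rate $\delta_n$ (Theorem 2.1). Besides the standard conditions on each prior separately, we need only that $\Pi_p$ essentially uses frequencies of order $o(1/\varepsilon_n)$.

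2. Under further regularity conditions, the posterior of $(f,p)$ is close in total variation to the product of the posterior of $f$ given $p=p_0$ and the posterior of $p$ given $f=f_0$ (Theorem 2.2). Limit theorems for these two simpler problems then carry over to the joint problem.

3. With a Dirichlet mixture prior on $p$ and an adaptive spline prior on $f$, a light-tailed error density of integer smoothness $\gamma\ge4$ is recovered at the rate
$$n^{-\gamma/(2\gamma+1)}+n^{-2\beta/(2\beta+d)}$$
up to logarithms, for $\beta>d/3$ up to the spline order (Section 3). The first term dominates when $\beta\ge\gamma d/(2\gamma+2)$. The joint rate gives this conclusion only when $\beta\ge\gamma d$.

4. With a log-spline prior, and $p_0$ a smooth bounded tilt of its base density, a Bernstein–von Mises (BvM) theorem holds for the error distribution function when $n\varepsilon_n^4\to0$ (Theorem 4.1). Given four moments it also holds for $\sigma$, with the correct variance. No entropy integral is needed, and for the spline prior on $f$ the condition is $\beta>d/2$.

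We know of no earlier result of the first two kinds with both parameters infinite-dimensional. Pati and Dunson (2014) prove consistency for nonparametric regression with an unknown error law. Chae, Kim and Kleijn (2019) prove a BvM theorem for finite-dimensional regression coefficients with symmetric errors. Jeong (2025) gives joint rates for normal errors with unknown variance. The semiparametric BvM theorems of Castillo (2012), Bickel and Kleijn (2012), Castillo and Rousseau (2015) and Rosa (2026) concern finite-dimensional parameters or functionals. Castillo and Nickl (2014) treat the distribution function of directly observed data.

On the frequentist side, Efromovich (2005) showed that the error density can be estimated with oracle accuracy. Müller, Schick and Wefelmeyer (2009) estimate the error distribution function efficiently under random design for $\beta>3d/2$, with less smoothness of $p_0$ than we assume. Bounds of the form "oracle rate plus squared nuisance rate" are familiar for estimators that use sample splitting; see Foster and Syrgkanis (2023).

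A posterior does not split the sample. The usual substitute is a likelihood expansion that is uniform in $f$. Here that expansion contains the term $\sum_i(f-f_0)(x_i)\,(\log(p/p_0))'(e_i)$, and bounding it uniformly costs a derivative of $p$. We integrate $f$ out instead. For any prior on a bounded, centred $\varepsilon$-neighbourhood of $f_0$, we show that the ratio $S(p)$ of the integrated likelihoods at $p$ and at $p_0$ satisfies
$$|\log\mathbb E_0S(p)|\lesssim n\varepsilon^2\|p-p_0\|\tag{1.1}$$
for $p$ near $p_0$ in a weak norm. This inequality replaces the fact that a likelihood ratio has expectation one. Its proof adapts the cavity and interpolation arguments for spin glasses; see Talagrand (2011), Carmona and Hu (2006) and Chatterjee (2006).

Section 2 states the general theorems. Sections 3 and 4 apply them to specific priors, and Section 5 proves them. The appendix establishes the rate for the regression function.

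## 2. General results

### 2.1. Prelude: the two oracle posteriors

We write $\Pi(\cdot\mid Y)$ for the posterior of $(f,p)$. Replacing one prior by a point mass at the truth gives the oracle posteriors $\Pi^{p=p_0}(\cdot\mid Y)$ for $f$ and $\Pi^{f=f_0}(\cdot\mid Y)$ for $p$. The second is the ordinary density posterior based on $e_1,\dots,e_n$.

The law of the data is $\mathbb P_0$ and the law of $e_1$ is $P_0$. The empirical measure of the errors is $\mathbb P_n$, and $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$. We write $\nu g$ for the integral of $g$ against a measure or density $\nu$, and $\|g\|_n^2=n^{-1}\sum g(x_i)^2$. Covering numbers are denoted by $N$. The priors and $f_0$ may depend on $n$, and $p(y)$ is jointly measurable in $(p,y)$.

We assume that $p_0$ is positive and that its score $\psi=-(\log p_0)'$ is three times continuously differentiable, with
$$|\psi'|+|\psi''|+|\psi'''|\le L,\qquad \int y^2p_0(y)\,dy\le L.\tag{2.1}$$
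This covers normal and logistic densities, Student densities with finite variance, and finite normal location mixtures. For a constant $B$ we assume that $\Pi_f$-almost surely
$$\sum_i f(x_i)=0,\qquad \max_i|f(x_i)-f_0(x_i)|\le B.\tag{2.2}$$

The rates satisfy
$$\varepsilon_n^2\le\delta_n\le\varepsilon_n=O(n^{-c})\ \text{ for some }c>0,\qquad n\delta_n^2\to\infty.\tag{2.3}$$
When $\delta_n>\varepsilon_n$, the joint rate is already the rate of the density prior.

The remaining conditions are the usual ones for the two oracle problems. Put $u_p=\log(p/p_0)$. The prior mass conditions require that, for some $c_1$,
$$\Pi_f(\|f-f_0\|_n\le\varepsilon_n)\ge e^{-c_1n\varepsilon_n^2},\qquad \Pi_p(-P_0u_p\le\delta_n^2,\ P_0u_p^2\le\delta_n^2)\ge e^{-c_1n\delta_n^2}.\tag{2.4}$$
The sieve conditions require that, for every $c_2$, there are measurable sets $\mathcal F_n,\mathcal P_n$ and a constant $c_3$ such that for large $n$
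$$\Pi_f(\mathcal F_n^c)\le e^{-c_2n\varepsilon_n^2},\qquad\log N(\varepsilon_n,\mathcal F_n,\|\cdot\|_n)\le c_3n\varepsilon_n^2,\tag{2.5}$$
$$\Pi_p(\mathcal P_n^c)\le e^{-c_2n\delta_n^2},\qquad\log N(\delta_n,\mathcal P_n,\|\cdot\|_1)\le c_3n\delta_n^2.\tag{2.6}$$

### 2.2. Marginal contraction

An error of size $\varepsilon_n$ in $f$ blurs the features of $p$ on that scale. We therefore add a resolution condition on the sieves $\mathcal P_n$.

**(R)** There are $K_n\ge1$ with $K_n\varepsilon_n\to0$ such that every $p\in\mathcal P_n$ is within $L^1$-distance $\delta_n$ of a function whose Fourier transform vanishes outside $[-K_n,K_n]$.

For $k\ge0$, let $\mathcal R_k$ be the class of $C^2$ functions with $|R|+|R'|+|R''|\le e^{k|\psi|}$. Define the weak norms
$$\|\nu\|_{(k)}=\sup_{R\in\mathcal R_k}|\nu R|,$$
with value $\infty$ if $e^{k|\psi|}$ is not $|\nu|$-integrable.

**Theorem 2.1.** *Assume (2.1)–(2.5). Then for large $M$,*
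$$\Pi\big(\|f-f_0\|_n\le M\varepsilon_n,\ \|p-p_0\|_{(0)}\le M\delta_n\mid Y\big)\xrightarrow{\mathbb P_0}1.$$
*If (2.6) and (R) also hold, then for large $M$,*
$$\Pi\big(\|p-p_0\|_1\le M\delta_n\mid Y\big)\xrightarrow{\mathbb P_0}1.$$

### 2.3. Factorization of the posterior

Let $t_n=(\log n)^{3/2}$ and $A_n=\{y:\log p_0(y)>-t_n\}$. Suppose that the sieves can be chosen so that, for every $M$,
$$\max_i|f-f_0|(x_i)=O(b_n),\qquad \sup_{A_n}\big(|u_p|+|u_p'|+|u_p''|\big)=O(\kappa_n),\tag{2.7}$$
uniformly over $f\in\mathcal F_n$ with $\|f-f_0\|_n\le M\varepsilon_n$ and $p\in\mathcal P_n$ with $\|p-p_0\|_1\le M\delta_n$. By (2.2), the choice $b_n=1$ is always allowed.

**Theorem 2.2.** *Assume (2.1)–(2.7), (R) and*
$$n\delta_n^2\kappa_n\,(b_n+n\varepsilon_n^2\delta_n)=O(n^{-c})\quad\text{for some }c>0.\tag{2.8}$$
*Assume also one of the following.*

*(a) $n\varepsilon_n^2\delta_n\to0$.*

*(b) $n\varepsilon_n^4\to0$, and for all $k$ and $M$,*
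$$\int_{\|p-p_0\|_1\le M\delta_n}e^{\sqrt n\|p-p_0\|_{(k)}}\,\Pi^{f=f_0}(dp\mid Y)=O_{\mathbb P_0}(1).\tag{2.9}$$

*Then*
$$\big\|\Pi(\cdot\mid Y)-\Pi^{p=p_0}(\cdot\mid Y)\otimes\Pi^{f=f_0}(\cdot\mid Y)\big\|_{TV}\xrightarrow{\mathbb P_0}0.\tag{2.10}$$

Condition (2.9) concerns only density estimation from direct observations. It says that the density prior estimates smooth linear functionals at the rate $n^{-1/2}$.

### 2.4. Sharpness

Let $p_0$ be standard normal. Let $\Pi_p$ be the law of the $N(0,\sigma^2)$ density, with $\sigma$ uniform on $[1/2,2]$. Take $n$ even, distinct design points and $\varepsilon_n=n^{-a}$ with $0<a\le1/4$. Let $\Pi_f$ be a point mass at a function with $(f-f_0)(x_i)=(-1)^i\varepsilon_n$. The conditions of Theorem 2.1 hold with $\delta_n=\varepsilon_n^2\vee\sqrt{\log n/n}$ and $K_n=\log n$.

The posterior density of $\sigma$ is proportional to $\sigma^{-n}e^{-nT/(2\sigma^2)}$, where
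$$T=n^{-1}\sum e_i^2+\varepsilon_n^2+o_{\mathbb P_0}(n^{-1/2}).$$
Hence the posterior law of $\sqrt n(\sigma^2-T)$ tends to $N(0,2)$. For $a<1/4$, the marginal rate is therefore exactly $\varepsilon_n^2$.

For $a=1/4$, conditions (2.7)–(2.9) hold with $\kappa_n=t_n\delta_n$. However, the laws of $\sqrt n(\sigma^2-n^{-1}\sum e_i^2)$ under the posterior and the oracle posterior tend to $N(1,2)$ and $N(0,2)$, respectively. So $n\varepsilon_n^4=O(1)$ is not enough in (b).

## 3. Dirichlet mixture priors

### 3.1. Priors on the regression function

Let the design lie in $[0,1]^d$, and let $f_0=g_0-n^{-1}\sum g_0(x_i)$ with $\|g_0\|_\infty<D$. We take $f=W-n^{-1}\sum W(x_i)$ for a process $W$ bounded by $D$. Then (2.2) holds. Centring is a contraction for $\|\cdot\|_n$, so the conditions on $\Pi_f$ in (2.4) and (2.5) can be checked for $W$.

*Gaussian priors.* Let $W$ be a continuous Gaussian process conditioned on $\|W\|_\infty\le D$. Suppose that, before conditioning, its concentration function satisfies $\varphi_{g_0}(\varepsilon_n)\le n\varepsilon_n^2$. Then the conditions hold for a multiple of $\varepsilon_n$, by Theorem 2.1 of Van der Vaart and Van Zanten (2008). Indeed, conditioning changes the relevant bounds only by a constant factor.

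*Spline priors.* Choose $m\in\{1,2,4,\dots\}$ with probability proportional to $\exp(-m^d\log m)$. Let $W$ be a tensor-product spline of order $q$ with $m$ equal cells in each direction, whose B-spline coefficients are independent and uniform on $[-D,D]$. If $g_0\in C^\beta$ with $\beta\le q$, the conditions hold whenever
$$(\log n/n)^{\beta/(2\beta+d)}\le\varepsilon_n=O(n^{-c}).\tag{3.1}$$

To see this, note that a quasi-interpolant approximates $g_0$ uniformly within $O(m^{-\beta})$ and has coefficients bounded by $\|g_0\|_\infty+o(1)$ (Schumaker, 1981). Taking $m\asymp\varepsilon_n^{-1/\beta}$ gives prior mass at least $\exp(-Cm^d\log n)$. The sieve $m^d\le Cn\varepsilon_n^2/\log n$ satisfies (2.5) for large $C$.

On a regular grid we may also take $b_n=\sqrt n\,\varepsilon_n^2$. Indeed, the sieve lies in a single spline space that approximates $f_0$ uniformly within $O(\varepsilon_n)$. On that space $\|\cdot\|_\infty\lesssim m^{d/2}\|\cdot\|_n$, by equivalence of norms for polynomials on each cell.

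### 3.2. The error density

Let $p(y)=\int\phi_s(y-z)\,dG(z)$, where $\phi_s$ is the $N(0,s^2)$ density. Here $G$ is a Dirichlet process whose base measure is a multiple of a normal law, and $1/s$ is an independent gamma variable.

**Theorem 3.1.** *Let $p_0(y)\lesssim e^{-|y|^\tau}$ for some $\tau>0$. Let $\Pi_f$ satisfy (2.2), (2.4) and (2.5), with $n^{-2/5}\le\varepsilon_n=O(n^{-1/5-c})$ for some $c>0$.*

*(i) Suppose that $\log p_0$ has bounded continuous derivatives of orders $2,\dots,\gamma$ for an integer $\gamma\ge4$. Then, for some $t$, the marginal posterior of $p$ contracts in $L^1$ at the rate*
$$\delta_n=n^{-\gamma/(2\gamma+1)}(\log n)^t+\varepsilon_n^2.$$

*(ii) Suppose that this smoothness holds for every $\gamma$, that $\varepsilon_n=O(n^{-1/4-c})$, and that the first part of (2.7) holds with $b_n=n^{-c}$. Then (2.10) holds.*

For the spline prior, apply the theorem with the maximum of $n^{-2/5}$ and the left side of (3.1). Part (i) then covers $d/3<\beta\le q$ and any design. Part (ii) covers $d/2<\beta\le q$ on a regular grid. Neither prior depends on $\beta$ or $\gamma$.

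*Proof.* We use Theorem 4 of Shen, Tokdar and Ghosal (2013). It gives the second part of (2.4) at the rate $n^{-\gamma/(2\gamma+1)}(\log n)^t$ for a bounded density with the stated tails, provided that
$$|p_0^{(\gamma-1)}(y+a)-p_0^{(\gamma-1)}(y)|\le E(y)p_0(y)e^{Ca^2}|a|$$
and that $E$ and $p_0^{(j)}/p_0$, $j<\gamma$, have $P_0$-moments of order $3\gamma$.

In our case $|p_0^{(j)}|\lesssim(1+|\psi|)^jp_0$ and $p_0(y+a)\le p_0(y)e^{|a\psi(y)|+La^2/2}$. So we can take $E=Ce^{\eta\psi^2}$ with $\eta$ arbitrarily small. The moments are finite because $\psi$ is sub-Gaussian under $P_0$; see (5.1).

We use the stick-breaking sieve of the same paper. Write $G=\sum w_j\delta_{z_j}$ and $H=\lceil Cn\delta_n^2/\log n\rceil$, and define $\mathcal P_n$ by
$$\sum_{j>H}w_j\le\frac1n,\qquad\max_{j\le H}|z_j|\le n,\qquad\frac1{Cn\delta_n^2}\le s\le e^{Cn\delta_n^2}.$$
The first constraint fails with probability at most $(e\alpha\log n/H)^H$, where $\alpha$ is the mass of the base measure. The number $H$ grows polynomially in $n$. Together with the normal and gamma tails, this gives the remaining mass bound in (2.6) for large $C$. Discretizing the $w_j$, the $z_j$ and $\log s$ gives entropy $O(H\log n)$.

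Condition (R) holds with $K_n=Cn\delta_n^2\log n$. Indeed, for $K_ns\ge\log n$, smoothly cutting off the Fourier transform of $\phi_s$ at $K_n$ changes $\phi_s$ by $o(1/n)$ in $L^1$. Also $K_n\varepsilon_n\to0$. Theorem 2.1 now gives (i).

For (ii), let $p\in\mathcal P_n$ with $\|p-p_0\|_1\le M\delta_n$. Then $s\le C'$ and $G[-C',C']\ge1/2$ for a constant $C'$. Since $|y|\le n^{o(1)}$ on $A_n$, it follows that $|\log p|\le s^{-2}n^{o(1)}$ there.

Let $E_y$ denote expectation under the probability measure proportional to $\phi_s(y-z)\,dG(z)$. As in Jiang and Zhang (2009), Jensen's inequality gives
$$E_y(z-y)^2\le-2s^2\log\big(\sqrt{2\pi}\,s\,p(y)\big).$$
Moreover $(\log p)'(y)=s^{-2}E_y(z-y)$ and $(\log p)''(y)=s^{-4}\operatorname{Var}_y(z)-s^{-2}$. So (2.7) holds with $\kappa_n=(n\delta_n^2)^4n^{o(1)}$. Since $n\delta_n^2=n^{1/(2\gamma+1)+o(1)}$, both (2.8) and condition (a) of Theorem 2.2 hold when $\gamma$ is large enough. □

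## 4. Log-spline priors and Bernstein–von Mises

Fix a density $p_*$ satisfying (2.1), with distribution function $F_*$. For a function $w$ on $[0,1]$, let $p_w\propto p_*e^{w\circ F_*}$. Let $S_J$ be the space of splines of order six on $J=\lceil n^{1/12}\rceil$ equal cells. We give $w$ the uniform prior on
$$\Big\{w\in S_J:\ \int_0^1w=0,\ \|w\|_\infty\le D\Big\}.$$

**Theorem 4.1.** *Let $p_0=p_{w_0}$, where $w_0\in C^6[0,1]$, $\int w_0=0$ and $\|w_0\|_\infty<D$. Let $\Pi_f$ satisfy (2.2), (2.4) and (2.5), with $\varepsilon_n\ge n^{-2/5}$ and $n\varepsilon_n^4\to0$. Then (2.10) holds.*

*Moreover, let $\mathcal G$ consist of the indicators of all half-lines $(-\infty,t]$ and finitely many functions in $L^2(P_0)$. The posterior law of*
$$\Big(\sqrt n\Big(\int gp-\mathbb P_ng\Big):g\in\mathcal G\Big)$$
*converges weakly in $\ell^\infty(\mathcal G)$, in $\mathbb P_0$-probability, to the law of the $P_0$-Brownian bridge $\mathbb G$.*

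Two consequences follow by the delta method. Neither depends on where the intercept is placed. Let $\mu_0$ and $\sigma_0$ be the mean and standard deviation of $p_0$.

First, suppose that the fourth central moment $\mu_4$ is finite. Then the posterior law of $\sqrt n(\sigma(p)-\sigma_0)$ is asymptotically, in Kolmogorov distance,
$$N\Big(\frac1{2\sigma_0\sqrt n}\sum_i\big((e_i-\mu_0)^2-\sigma_0^2\big),\ \frac{\mu_4-\sigma_0^4}{4\sigma_0^2}\Big).$$
Equal-tailed credible intervals for $\sigma$ therefore have the correct limiting coverage.

Second, the distribution function of the centred error satisfies a BvM theorem. Its influence function at $t$ is
$$1\{y-\mu_0\le t\}-P_0(-\infty,t+\mu_0]+p_0(t+\mu_0)(y-\mu_0).$$
This is the efficient influence function for random design given in Müller, Schick and Wefelmeyer (2004).

For the spline prior on $f$, the theorem applies to every design and every $\beta\in(d/2,q]$. By (2.10) and Theorem 2.1 applied to $\Pi^{p=p_0}$, the same posterior also contracts around $f_0$ at the adaptive rate $(\log n/n)^{\beta/(2\beta+d)}$.

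*Proof.* Take $\delta_n^2=J\log n/n$, and let $\mathcal P_n$ be the support of the prior. There is a spline whose $j$th derivative approximates $w_0^{(j)}$ uniformly within $O(J^{j-6})$, for $j\le2$. Volume comparisons then give (2.4) and (2.6).

We have $\|p_w^{(4)}\|_1\lesssim J^4$. Jackson's inequality therefore gives (R), with $K_n=CJ\delta_n^{-1/4}=O(n^{19/96})$.

Let $\mathcal Q=\{p\in\mathcal P_n:\|p-p_0\|_1\le M\delta_n\}$ with $M$ large. Since $u_p$ is uniformly bounded, $P_0|u_p|\lesssim\delta_n$ on $\mathcal Q$. The inverse inequalities for splines then give $\|u_p\|_\infty\lesssim J\delta_n$, and (2.7) with $\kappa_n=J^3\delta_n$ and $b_n=1$. The left side of (2.8) is at most $J^5n^{-1/2+o(1)}=n^{-1/12+o(1)}$. It remains to prove (2.9) and the weak limit under the oracle posterior.

Put $v=u_p-P_0u_p$, so that $p=p_0e^v/P_0e^v$. Uniformly on $\mathcal Q$,
$$\sum_iu_p(e_i)=\sqrt n\,\mathbb G_nv-\frac n2P_0v^2+O(nJ^3\delta_n^3),$$
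and the remainder vanishes.

Let $V$ be the space of $P_0$-centred functions $w\circ F_*$ with $w\in S_J$. Let $\pi$ be the projection onto $V$ in $L^2(P_0)$, whose norm we write as $\|\cdot\|_2$. The function $v-\pi v$ does not depend on $p$, and its norm is $O(J^{-6})=O(n^{-1/2})$.

On $\mathcal Q$, the oracle posterior density of $\sqrt n\,\pi v$ is thus proportional, up to a factor $1+o(1)$, to the conditional density given the data of
$$\sum_j(\mathbb G_nv_j+\mathbb Gv_j)v_j.$$
Here $(v_j)$ is an orthonormal basis of $V$, and $\mathbb G$ is independent of the data. Both laws give $\mathcal Q$ probability tending to one. For the oracle posterior this is Theorem 2.1. For the Gaussian law it holds because $\|v\|_2=O_P(\sqrt{J/n})=o_P(\delta_n)$ and hence $\|v\|_\infty\to0$. So the proportionality constant tends to one, and we may work with the Gaussian law.

Expanding $p/p_0$ and using $\sqrt nJ^2\delta_n^2\to0$, we obtain on $\mathcal Q$
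$$\sqrt n\int g(p-p_0)=(\mathbb G_n+\mathbb G)(\pi g)+O(\|g-P_0g-\pi g\|_2)+o(\|g\|_2),\tag{4.1}$$
uniformly in $g$. By Lemma 5.1 below, the suprema of $|\mathbb G_n\pi R|$ and $|\mathbb G\pi R|$ over $\mathcal R_k$ have bounded expectations. By Gaussian concentration, the second has a bounded exponential moment. This proves (2.9), and hence (2.10).

Finally, $\|g-P_0g-\pi g\|_2\to0$ for each fixed $g$. For half-lines this norm is $O(J^{-1/2})$ uniformly, and $\|\pi g\|_\infty\lesssim\sqrt J$. Bernstein's inequality shows that $\mathbb G_n(g-\pi g)\to0$ uniformly over the half-lines ending at the $j/n$-quantiles of $P_0$. Between consecutive quantiles, $\mathbb G_n\pi g$ changes by $O_P(\sqrt{J/n})$, and $\mathbb G_ng$ changes by $o_P(1)$ by Donsker's theorem. The same argument, with Gaussian tails, applies to $\mathbb G$.

Thus the right side of (4.1) equals $(\mathbb G_n+\mathbb G)g+o_P(1)$ uniformly on $\mathcal G$. □

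## 5. Proofs of the general theorems

### 5.1. Preliminaries

Put
$$r(y,a)=\frac{p_0(y-a)}{p_0(y)}=\exp\int_0^a\psi(y-t)\,dt.$$
By (2.1), $|\log r(y,a)-a\psi(y)|\le La^2/2$. Integrating the resulting lower bound for $p_0(y-a)$ over $y$, or over $a$, gives
$$P_0e^{a\psi}\le e^{La^2/2},\qquad\psi^2\le2L\log(C/p_0).\tag{5.1}$$

For $|a|\le B$, the following facts hold by direct differentiation, with $C$ depending only on $L$, $B$ and the indices.

- If $R\in\mathcal R_k$, then $R(\cdot+a)\in C\mathcal R_k$.
- A product of elements of $\mathcal R_k$ and $\mathcal R_l$ lies in $C\mathcal R_{k+l}$.
- $\psi\in C\mathcal R_1$, $\psi'\in C\mathcal R_0$ and $\cosh(k\psi)\in C\mathcal R_k$.

The last fact implies that $\int e^{k|\psi|}q\lesssim1+\|q-p_0\|_{(k)}$ for $q\ge0$. Taylor's formula in $a$ gives
$$r(\cdot,a)-1\in C|a|\,\mathcal R_{B+1},\qquad r(\cdot,a)-1-a\psi\in Ca^2\,\mathcal R_{B+1}.\tag{5.2}$$

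The next lemma uses the partition argument of Giné and Zinn (1986). It applies in particular to $\mathbb G_n$.

**Lemma 5.1.** *Let $m$ be a random signed measure for which $e^{k|\psi|}$ is $|m|$-integrable. If $\mathbb E\,m(I)^2\le P_0(I)$ for all intervals $I$, then $\mathbb E\|m\|_{(k)}\lesssim1$.*

*Proof.* Let $I_j=[j,j+1)$ and $W_j=\sup_{I_j}e^{k|\psi|}\lesssim\inf_{I_j}e^{k|\psi|}$. Write $R(y)=R(j)+\int_j^yR'$ on $I_j$. This bounds the expectation by $2\sum_jW_jP_0(I_j)^{1/2}$. By Cauchy–Schwarz, the square of this sum is at most a multiple of $\int e^{2k|\psi|}(1+|y|)^{3/2}\,dP_0$. That integral is bounded, by Hölder's inequality, (2.1) and (5.1). □

We also need a truncation. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals zero on $(-\infty,-3/4]$ and one on $[-1/2,\infty)$. Define
$$\chi=\chi_0(\log p_0/t_n),\qquad\chi^+=\chi_0(\log p_0/(2t_n)),\qquad\chi^-=\chi_0(2\log p_0/t_n).$$
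By (5.1), these functions lie in $C\mathcal R_0$. Within distance $B$ of their supports we have $|\psi|\lesssim\sqrt{t_n}$, and so $e^{k|\psi|}\le n^{o(1)}$.

Since $\int\sqrt{p_0}\lesssim1$, we have $P_0(\log p_0\le-t_n/4)=o(n^{-3})$. Hence the event
$$E_0=\{\chi(e_i-a)=1\text{ for all }i\text{ and all }|a|\le B\}$$
has probability tending to one.

For a density $p$, put
$$\tilde p=p_0^{1-\chi}p^{\chi},\qquad\nu_p=\tilde p-p_0.$$
On $E_0$, all likelihoods are unchanged when $p$ is replaced by $\tilde p$. For large $n$,
$$|\nu_p|\le|p-p_0|1_{A_n},\qquad\int\tilde p\le1+n^{-3},\qquad\|p-\tilde p\|_1\lesssim\|\nu_p\|_{(0)}+n^{-3}.\tag{5.3}$$
The first two bounds hold because $\tilde p$ lies between $p$ and $p_0$ and is at most $\chi p+(1-\chi)p_0$. For the third, use $|p-\tilde p|\le(1-\chi^-)(p+p_0)$ and $\int(1-\chi^-)p=P_0(1-\chi^-)-\nu_p\chi^-$.

### 5.2. A comparison inequality

Let $\Lambda$ be an arbitrary probability measure on
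$$\mathcal H=\Big\{h\in\mathbb R^n:\ \sum h_i=0,\ \sum h_i^2\le n\varepsilon^2,\ \max|h_i|\le B\Big\}.$$
Define
$$Z(y)=\int\prod_ir(y_i,g_i)\,\Lambda(dg).$$
Let $\langle\cdot\rangle$ denote expectation under the probability measure $Z(y)^{-1}\prod_ir(y_i,g_i)\,\Lambda(dg)$. Put $k_0=3B+2$.

**Lemma 5.2.** *Let $P_i,Q_i$ be probability measures with $(P_i+Q_i)e^{k_0|\psi|}\le D$. Suppose that, for some real number $\bar b$,*
$$\max_i\|Q_i-P_i\|_{(k_0)}\le\Delta,\qquad\sum_i\big((Q_i-P_i)\psi-\bar b\big)^2\le n\varepsilon^2\Delta^2.$$
*Then, with $C$ depending only on $L$, $B$ and $D$,*
$$\Big|\log\int Z^{-1}\,d\bigotimes_iQ_i-\log\int Z^{-1}\,d\bigotimes_iP_i\Big|\le Cn\varepsilon^2\Delta.$$

*Proof.* Let $\mathbb E_t$ be expectation under $\bigotimes_i((1-t)P_i+tQ_i)$, and put $\Phi(t)=\mathbb E_tZ^{-1}$. This is finite because $Z^{-1}\le\prod_iCe^{B|\psi(y_i)|}$. It is a polynomial in $t$. We show that $|\Phi'|\le Cn\varepsilon^2\Delta\,\Phi$.

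Define $Z_i$ and $\langle\cdot\rangle_i$ like $Z$ and $\langle\cdot\rangle$, but without the $i$th factor. They do not depend on $y_i$. Put
$$m_i=\langle g_i\rangle_i,\qquad v_i=\langle g_i^2\rangle_i,\qquad\rho_i(y)=\langle r(y,g_i)\rangle_i.$$
Then $Z=Z_i\rho_i(y_i)$ and $m_i^2\le v_i$.

By (5.2), $\rho_i-1\in C\sqrt{v_i}\,\mathcal R_{B+1}$ and $\rho_i-1-m_i\psi\in Cv_i\mathcal R_{B+1}$. Also $\rho_i\gtrsim e^{-B|\psi|}$ and $|\rho_i'|+|\rho_i''|\lesssim\rho_i$, so $1/\rho_i\in C\mathcal R_B$. The identity $1/\rho=1-(\rho-1)+(\rho-1)^2/\rho$ now gives
$$1/\rho_i-1+m_i\psi\in Cv_i\,\mathcal R_{k_0}.$$
With $\beta_i=(Q_i-P_i)\psi=O(\Delta)$, it follows that
$$\Phi'(t)=\sum_i\mathbb E_t\frac{(Q_i-P_i)(1/\rho_i)}{Z_i}=-\sum_i\beta_i\,\mathbb E_t\frac{m_i}{Z_i}+O(\Delta)\sum_i\mathbb E_t\frac{v_i}{Z_i}.\tag{5.4}$$

We now restore the $i$th factor, so that all terms refer to the same measure. First,
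$$\frac{\langle g_i^2\rangle}Z=\frac{\langle g_i^2r(y_i,g_i)\rangle_i}{Z_i\rho_i(y_i)^2}\gtrsim e^{-3B|\psi(y_i)|}\frac{v_i}{Z_i}.$$
Integrating over $y_i$, using Jensen's inequality and summing over $i$, we get
$$\sum_i\mathbb E_t\frac{v_i}{Z_i}\lesssim\mathbb E_t\frac{\langle\sum_ig_i^2\rangle}Z\le n\varepsilon^2\Phi(t).\tag{5.5}$$

Second, $\langle g_i\rangle/Z=\langle g_ir(y_i,g_i)\rangle_i/(Z_i\rho_i(y_i)^2)$. By (5.2),
$$\Big|\frac{\langle g_ir\rangle_i}{\rho_i^2}-m_i\Big|\le\frac{|\langle g_i(r-1)\rangle_i|}{\rho_i^2}+|m_i|\,|\rho_i^{-2}-1|\lesssim v_ie^{k_0|\psi|}.$$
Integrating over $y_i$ gives
$$\mathbb E_t\frac{m_i}{Z_i}=\mathbb E_t\frac{\langle g_i\rangle}Z+O\Big(\mathbb E_t\frac{v_i}{Z_i}\Big).\tag{5.6}$$

Finally, every $g\in\mathcal H$ satisfies
$$\Big|\sum_i\beta_ig_i\Big|=\Big|\sum_i(\beta_i-\bar b)g_i\Big|\le n\varepsilon^2\Delta.$$
Inserting this bound, (5.5) and (5.6) into (5.4) proves the lemma. □

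### 5.3. The integrated likelihood ratio

From now on, $Z$ and $\langle\cdot\rangle$ are evaluated at $y=(e_1,\dots,e_n)$ unless they appear under an integral over $y$. For a function $q\ge0$, put
$$S(q)=\frac{\int\prod_iq(e_i-h_i)\,\Lambda(dh)}{\int\prod_ip_0(e_i-h_i)\,\Lambda(dh)}=\Big\langle\prod_i\frac q{p_0}(e_i-h_i)\Big\rangle.$$
Part (i) of the next lemma is the precise form of (1.1).

**Lemma 5.3.** *Let $q=p_0+\nu\ge0$ with $\|\nu\|_{(k_0)}\le1/2$.*

*(i) We have $|\log\mathbb E_0S(q)-n\log\int q|\le Cn\varepsilon^2\|\nu\|_{(k_0)}$.*

*(ii) Let $\lambda\ge0$ and let $\varphi$ satisfy $\lambda\|\varphi\|_\infty\le1/2$. Put $F_j(a)=\int q(y-a)\psi(y)^j\varphi(y)\,dy$. Suppose that $|F_0'|$, $|F_0''|$, $|F_1'|$ and $\int q(\cdot-a)e^{k_0|\psi|}|\varphi|$ are at most $V$ for $|a|\le B$. Then*
$$\mathbb E_0\Big[S(q)\prod_i(1-\lambda\varphi(e_i))\Big]\le\exp\Big(n\Big[\int\nu-\lambda\int q\varphi+C\varepsilon^2\big(\|\nu\|_{(k_0)}+\lambda V\big)\Big]\Big).$$

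*Proof.* Let $z(a)=1+\int\nu-\lambda F_0(a)$, which lies in $[1/4,9/4]$. Let $Q_a$ have density $q(\cdot-a)(1-\lambda\varphi)/z(a)$, and let $P_a$ have density $p_0(\cdot-a)$. By Fubini's theorem, the expectation in (ii) equals
$$\int\prod_iz(h_i)\Big(\int Z^{-1}\,d\bigotimes_iQ_{h_i}\Big)\Lambda(dh).$$
Since $S(p_0)=1$, we also have
$$\int\Big(\int Z^{-1}\,d\bigotimes_iP_{h_i}\Big)\Lambda(dh)=1.$$
Because $\sum h_i=0$, Taylor's formula gives
$$\prod_iz(h_i)\le\exp\Big(n\Big[\int\nu-\lambda F_0(0)+\lambda V\varepsilon^2\Big]\Big).\tag{5.7}$$

Put $\Delta=\|\nu\|_{(k_0)}+\lambda V$. The density of $z(a)Q_a-P_a$ is $\nu(\cdot-a)-\lambda\varphi\,q(\cdot-a)$. Hence $|z(a)-1|$ and $\|Q_a-P_a\|_{(k_0)}$ are $O(\Delta)$.

The bounded function $\beta(a)=(Q_a-P_a)\psi$ satisfies
$$z(a)\beta(a)=\int\nu(y)\psi(y+a)\,dy-\lambda F_1(a)-(z(a)-1)P_a\psi.$$
The derivative of the right side is $O(\Delta)$, and so is $z'$. Therefore $|\beta(a)-\beta(0)|\lesssim\Delta|a|$.

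Lemma 5.2 thus applies for every $h\in\mathcal H$, with $\bar b=\beta(0)$. This proves (ii). For $\lambda=0$ the function $z$ is constant, and the two-sided bound of Lemma 5.2 gives (i). □

In the rest of this section, $\delta=\delta_n$ and $\varepsilon=M_0\varepsilon_n$ for a constant $M_0\ge1$. Thus $\varepsilon^2\lesssim\delta\le\varepsilon$.

**Lemma 5.4.** *Assume (2.1), (2.3) and the second part of (2.4). There is a constant $C_0$ such that, with probability tending to one,*
$$Z\ge e^{-C_0n\varepsilon^2},\qquad\int S(p)\,\Pi_p(dp)\ge e^{-C_0n\delta^2}.$$

*Proof.* By Jensen's inequality,
$$\log Z\ge\sum_i\psi(e_i)\int g_i\,\Lambda(dg)-Ln\varepsilon^2/2.$$
The sum has mean zero and variance $O(n\varepsilon^2)$. This gives the first bound.

Let $\bar u$ be the prior average of $u_p$ over the second set in (2.4). Then $-P_0\bar u\le\delta^2$ and $P_0\bar u^2\le\delta^2$. By Jensen's inequality again,
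$$\int S\,d\Pi_p\ge e^{-c_1n\delta^2}\Big\langle\exp\sum_i\bar u(e_i-h_i)\Big\rangle.$$
It therefore suffices to show that $\sum_i\bar u(e_i-h_i)\ge-Cn\delta^2$ with probability tending to one under the joint law $\mathbb E_0\langle\cdot\rangle$.

Let $\tau=(n\delta^2)^{3/4}$ and $F=\{|\bar u|>\tau\}$. Then $nP_0(F)\to0$. By Hölder's inequality, $\|p_01_F\|_{(k_0)}\lesssim n^{-1+\eta}$ for every $\eta>0$. Apply Lemma 5.3(i) to $q=p_01_{F^c}$. It shows that, with probability tending to one, no $e_i-h_i$ lies in $F$.

Next take $v=\bar u1_{F^c}$ and $q=p_0e^{-v/\tau}$. Then $\int q\le1+3\delta^2/\tau$ and $\|q-p_0\|_{(k_0)}\lesssim\delta/\tau$. The same lemma gives
$$\mathbb E_0\Big\langle\exp\Big(-\tau^{-1}\sum_iv(e_i-h_i)\Big)\Big\rangle\le e^{Cn\delta^2/\tau}.$$
Since $n\delta^2/\tau\to\infty$, Markov's inequality completes the proof. □

### 5.4. Proof of Theorem 2.1

By Theorem A.1, for large $c_2$ and then large $M_0$, the posterior concentrates on
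$$\mathcal F_n'=\{f\in\mathcal F_n:\|f-f_0\|_n\le\varepsilon\}.$$
Let $\Lambda$ be the law of $h=((f-f_0)(x_i))_i$ under $\Pi_f(\cdot\mid\mathcal F_n')$. For every measurable set $U$ of densities,
$$\Pi(\mathcal F_n'\times U\mid Y)\le\int_US\,d\Pi_p\Big/\int S\,d\Pi_p.$$
By Lemma 5.4, we may therefore discard $U$ if, for an event $E$ with probability tending to one,
$$\int_U\mathbb E_0[1_ES(p)]\,\Pi_p(dp)=o(e^{-C_0n\delta^2}).\tag{5.8}$$

Fix $k\ge k_0$ and put $l=k+k_0$. Let $E$ be the part of $E_0$ on which
$$Z\ge e^{-C_0n\varepsilon^2},\qquad\|\mathbb P_n-P_0\|_{(l)}\le\delta,\qquad\mathbb P_ne^{2l|\psi|}\le C.$$
Its probability tends to one by Lemmas 5.1 and 5.4 and by (5.1). Write $\nu=\nu_p$.

Suppose that $|(\mathbb P_n-P_0)\varphi|\lesssim\delta$ and $\mathbb P_n\varphi^2\lesssim1$ on $E$, and that $\lambda\|\varphi\|_\infty\le1/2$. Then on $E$,
$$\prod_i(1-\lambda\varphi(e_i))\ge\exp\big(-n[\lambda P_0\varphi+C\lambda\delta+C\lambda^2]\big).\tag{5.9}$$
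If also $\|\nu\|_{(k_0)}\le1/2$, then Lemma 5.3(ii) with $q=\tilde p$ gives
$$\mathbb E_0[1_ES(p)]\le2\exp\Big(n\big[-\lambda\,\nu\varphi+C\lambda\delta+C\lambda^2+C\varepsilon^2(\|\nu\|_{(k_0)}+\lambda V)\big]\Big).\tag{5.10}$$

*Step 1: crude localization.* Suppose that $\|\nu\|_{(l)}>1/2$. Choose $R\in\mathcal R_l$ with $\nu R\ge1/2$, and take $\varphi=\chi^+R$ and $\lambda=\varepsilon$. Then $\nu\varphi=\nu R$ and $\varphi\in C\mathcal R_l$. Both $\varphi$ and $\varphi''$ are bounded by $n^{o(1)}$.

In the notation of the proof of Lemma 5.3,
$$\mathbb E_0\Big[ZS(\tilde p)\prod_i(1-\lambda\varphi(e_i))\Big]=\int\prod_iz(h_i)\,\Lambda(dh).$$
The bound (5.7) does not require $\nu$ to be small, and here it holds with $V=n^{o(1)}$. Combining it with (5.9) and the lower bound on $Z$ gives $\mathbb E_0[1_ES(p)]\le e^{-n\varepsilon/4}$. So these densities can be discarded.

*Step 2: the weak norm.* Suppose that $\|\nu\|_{(l)}\le1/2$, and let $\rho=\|\nu\|_{(k)}$. Choose $R\in\mathcal R_k$ with $\nu R\ge\rho/2$, and take $\varphi=\chi^+R$. Now $\int e^{l|\psi|}\tilde p\lesssim1$, so $V\lesssim1$.

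Take $\lambda=A\delta$, with $A$ so large that $C\varepsilon^2\le A\delta/4$ in (5.10). Then
$$\mathbb E_0[1_ES(p)]\le2\exp(-An\delta\rho/4+C'n\delta^2).$$
For large $M_1$, we can thus discard all $p$ with $\rho>M_1\delta$. Together with (5.3), this proves the first assertion.

*Step 3: the sieve.* For the remaining $p$, (5.10) with $\lambda=0$ gives $\mathbb E_0[1_ES(p)]\le e^{C''n\delta^2}$. The constant $C''$ does not depend on $\mathcal P_n$. Taking $c_2>C_0+C''$ in (2.6) lets us discard $\mathcal P_n^c$.

*Step 4: the $L^1$-norm.* Let $\omega$ be an even Schwartz function whose Fourier transform equals one on $[-1,1]$. Put $\omega_n(y)=K_n\omega(K_ny)$. By (R), $\|p-\omega_n*p\|_1\lesssim\delta$ on $\mathcal P_n$. The same bound holds for $p_0$. Indeed, for $c_2>c_1$ the sieve meets the second set in (2.4), whose elements are within $\sqrt2\,\delta$ of $p_0$ in $L^1$.

Take a $2\delta$-net $p_1,\dots,p_N$ of $\mathcal P_n$, contained in $\mathcal P_n$, with $\log N\le c_3n\delta^2$. Put
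$$\varphi_j=\omega_n*\operatorname{sign}(p_j-p_0).$$
Then $\|\varphi_j^{(i)}\|_\infty\lesssim K_n^i$ for $i\le2$. By Hoeffding's inequality, we can add the requirement $\max_j|(\mathbb P_n-P_0)\varphi_j|\le C\delta$ to $E$.

Let $p$ be a remaining density, let $\rho=\|p-p_0\|_1$, and let $p_j$ be a nearest point of the net. The bounds above and (5.3) give $\nu\varphi_j\ge\rho-C\delta$.

To bound $V$, split $\tilde p=p_0+\nu$ in the functions $F_0$ and $F_1$. In the part containing $p_0$, let the derivatives fall on $p_0$. In the part containing $\nu$, let them fall on $\varphi_j$ or $\psi\varphi_j$. This gives $V\lesssim1+(K_n^2+t_n)\rho$.

Since $\varepsilon^2(K_n^2+t_n)\to0$, (5.10) with $\lambda=\delta$ yields
$$\mathbb E_0[1_ES(p)]\le2\exp(-n\delta\rho/2+Cn\delta^2).$$
So (5.8) holds for the densities with $\rho>M\delta$ if $M$ is large. □

### 5.5. Proof of Theorem 2.2

Take $k=2k_0$. The preceding proof shows that, for large constants, the posterior concentrates on $\mathcal F_n'\times\mathcal Q$, where
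$$\mathcal Q=\{p\in\mathcal P_n:\|p-p_0\|_1+\|\nu_p\|_{(k)}\le M\delta\}.$$
Point masses at $f_0$ and $p_0$ satisfy the same conditions. So the two oracle posteriors concentrate on $\mathcal F_n'$ and $\mathcal Q$, respectively.

For $p\in\mathcal Q$, put $u=\chi u_p$, so that $\tilde p=p_0e^u$ and $|u|+|u'|+|u''|\lesssim\kappa_n$. Define
$$\xi(y,a)=u(y-a)-u(y),\qquad X=\sum_i\xi(e_i,h_i),\qquad\mathcal L(p)=\prod_ie^{u(e_i)}.$$
On $E_0$, the posterior restricted to $\mathcal F_n'\times\mathcal Q$ has density proportional to $e^X$ relative to the product of the oracle posteriors. It therefore suffices to prove
$$\int_{\mathcal Q}\langle|e^X-1|\rangle\,\Pi^{f=f_0}(dp\mid Y)\xrightarrow{\mathbb P_0}0.\tag{5.11}$$

*Step 1: an exponential moment.* Let $|s|\ge1$ with $|s|\kappa_nb_n\to0$. Write $\nu=\nu_p$ and
$$\Delta=|s|\,\|\nu\|_{(k)}+s^2\delta\kappa_nn^{o(1)}.$$
We claim that, uniformly on $\mathcal Q$,
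$$\mathbb E_0\big[\mathcal L(p)\langle e^{sX}\rangle\big]\le2e^{Cn\varepsilon^2\Delta}.\tag{5.12}$$

Only shifts with $|a|\le B$ and $|a|\lesssim b_n$ occur, so $|s\xi|\le1$ for large $n$. Put $q_{s,a}=\tilde p\,r(\cdot,a)e^{s\xi(\cdot,a)}$. The left side of (5.12) equals
$$\iint Z(y)^{-1}\prod_iq_{s,h_i}(y_i)\,dy\,\Lambda(dh).\tag{5.13}$$
With $s$ replaced by zero, this expression equals $(\int\tilde p)^n\le2$.

Since $q_{1,a}=\tilde p(\cdot-a)$ and $p_0\,r(\cdot,a)=p_0(\cdot-a)$, we have
$$q_{s,a}-q_{0,a}=s\big[\nu(\cdot-a)-\nu\,r(\cdot,a)\big]+\theta_a,\qquad|\theta_a|\lesssim s^2\xi(\cdot,a)^2q_{0,a}.\tag{5.14}$$

To bound $\theta_a$, integrate by parts:
$$\int\tilde p\,(u')^2=\int(e^u-1)'p_0u'=\int\nu\,(\psi u'-u'')\le\delta\kappa_nn^{o(1)}.$$
We have $\xi(y,a)=-\int_0^au'(y-t)\,dt$. On the support of the integrand, $r$ and $e^{k_0|\psi|}$ are at most $n^{o(1)}$, and
$$\tilde p(y)=\tilde p(y-t)\,e^{-\xi(y,t)}/r(y,t)\le n^{o(1)}\tilde p(y-t).$$
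Cauchy–Schwarz therefore gives $\int|\theta_a|e^{k_0|\psi|}\lesssim a^2\Delta$.

The integral of a function $R$ against the bracket in (5.14) is $\nu[R(\cdot+a)-r(\cdot,a)R]$. We apply this with $R\in\mathcal R_{k_0}$, with $R=\psi$ and with $R=1$, and use (5.2). Writing $z_s(a)=\int q_{s,a}$, we obtain
$$\|q_{s,a}-q_{0,a}\|_{(k_0)}\lesssim\Delta,\qquad|(q_{s,a}-q_{0,a})\psi|\lesssim|a|\Delta,$$
$$z_s(a)-z_0(a)=-sa\,\nu\psi+O(a^2\Delta).$$

Both masses are bounded away from zero and infinity, and $z_0(a)=z_0(0)+O(|a|)$. Since $\sum h_i=0$, it follows that
$$\sum_i\log\frac{z_s(h_i)}{z_0(h_i)}\le\sum_i\frac{z_s(h_i)-z_0(h_i)}{z_0(h_i)}\lesssim n\varepsilon^2\Delta.$$
The normalized versions of $q_{s,h_i}$ and $q_{0,h_i}$ satisfy the conditions of Lemma 5.2, with $\bar b=0$ and a multiple of $\Delta$. Hence (5.13) is at most $e^{Cn\varepsilon^2\Delta}$ times its value at $s=0$. This proves (5.12).

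*Step 2: conclusion.* Take $s=n\delta^2n^{c/2}$, with $c$ as in (2.8). Then $s\kappa_nb_n\to0$ and $n\varepsilon^2s\delta\kappa_nn^{o(1)}\to0$. Put
$$d(p)=Cn\varepsilon^2\|\nu_p\|_{(k)},$$
which is $O(n\delta^2)$ on $\mathcal Q$.

Fix $\zeta>0$. Applying (5.12) with $s$ and $-s$ gives $\mathbb E_0[\mathcal L(p)\langle e^{s|X|}\rangle]\le4e^{s(d(p)+\zeta)}$ for large $n$. Consequently,
$$\mathbb E_0\big[\mathcal L(p)\big\langle|e^X-1|\,1\{|X|>d(p)+2\zeta\}\big\rangle\big]\le4e^{d(p)+2\zeta-s\zeta}=o(e^{-C_0n\delta^2}).$$
Lemma 5.4, with $\Lambda$ a point mass at zero, bounds the oracle denominator from below by $e^{-C_0n\delta^2}$. The integral in (5.11) is thus at most
$$\int_{\mathcal Q}(e^{d(p)+2\zeta}-1)\,\Pi^{f=f_0}(dp\mid Y)+o_{\mathbb P_0}(1).$$

Under (a), $d(p)\to0$ uniformly on $\mathcal Q$.

Under (b), note that $|\nu_p-\chi(p-p_0)|\lesssim\kappa_n|p-p_0|1_{A_n}$. By (2.8), this gives
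$$d(p)\le C\sqrt n\,\varepsilon^2\cdot\sqrt n\|p-p_0\|_{(k)}+o(1).$$
Since $\sqrt n\,\varepsilon^2\to0$, Jensen's inequality and (2.9) show that $\int_{\mathcal Q}e^{d(p)}\,\Pi^{f=f_0}(dp\mid Y)\le1+o_{\mathbb P_0}(1)$.

In both cases, (5.11) follows on letting $\zeta\downarrow0$. □

## Appendix A: Contraction rate for the regression function

The following result needs no entropy condition on the density prior.

**Theorem A.1.** *Assume (2.1)–(2.5). If $c_2$ is large enough, then for large $M$,*
$$\Pi(f\in\mathcal F_n,\ \|f-f_0\|_n\le M\varepsilon_n\mid Y)\xrightarrow{\mathbb P_0}1.$$

*Proof.* Apply Lemma 5.4 with $\Lambda$ induced by the restriction of $\Pi_f$ to $\{\|f-f_0\|_n\le\varepsilon_n\}$. Together with (2.4), it shows that the prior integral of the full likelihood ratio is at least $e^{-Cn\varepsilon_n^2}$, with probability tending to one. For $c_2>C$ we can therefore discard $\mathcal F_n^c$.

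It remains to construct tests with vanishing level and type II errors $o(e^{-Cn\varepsilon_n^2})$. Write $y_i=Y_i-f_0(x_i)$ and $h_i=(f-f_0)(x_i)$. We may assume that (2.2) holds throughout $\mathcal F_n$.

Choose $a$ with $P_0[-a,a]\ge3/4$. First consider the densities $p$ that give $[-a-B,a+B]$ mass at most $1/2$. Reject when fewer than $5n/8$ of the $y_i$ lie in $[-a,a]$. Both error probabilities are exponentially small in $n$.

For every other $p$, the function $m(t)=\int\tanh(y+t)p(y)\,dy$ satisfies $c'\le m'\le1$ on $[-B,B]$, with $c'>0$ independent of $p$. Take a $2\varepsilon_n$-net of the vectors $h$ with $f\in\mathcal F_n$. Choose it among these vectors and of size at most $e^{c_3n\varepsilon_n^2}$. Reject if some $g$ in the net satisfies
$$\sum_ig_i\tanh y_i>An\varepsilon_n\|g\|_n.$$

Under $\mathbb P_0$ the sum has mean zero, because $\sum g_i=0$. By Hoeffding's inequality, the level is at most $e^{(c_3-A^2/2)n\varepsilon_n^2}$.

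Under $(f,p)$ with $\|h\|_n>M\varepsilon_n$, let $g$ be a nearest point of the net. For large $M$, the mean of the sum is
$$\sum_ig_i\big(m(h_i)-m(0)\big)\ge n\big(c'\|h\|_n^2-2\varepsilon_n\|h\|_n\big)\ge2An\varepsilon_n\|g\|_n.$$
So the type II error is at most $e^{-A^2n\varepsilon_n^2/2}$. It suffices to take $A^2/2>c_3\vee C$. □

## References

Bickel, P. J. and Kleijn, B. J. K. (2012). The semiparametric Bernstein–von Mises theorem. *Ann. Statist.* **40** 206–237.

Carmona, P. and Hu, Y. (2006). Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 215–222.

Castillo, I. (2012). A semiparametric Bernstein–von Mises theorem for Gaussian process priors. *Probab. Theory Related Fields* **152** 53–99.

Castillo, I. and Nickl, R. (2014). On the Bernstein–von Mises phenomenon for nonparametric Bayes procedures. *Ann. Statist.* **42** 1941–1969.

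Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* **43** 2353–2383.

Chae, M., Kim, Y. and Kleijn, B. J. K. (2019). The semi-parametric Bernstein–von Mises theorem for regression models with symmetric errors. *Statist. Sinica* **29**. arXiv:1607.04367.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34** 2061–2076.

De Jonge, R. and Van Zanten, J. H. (2013). Semiparametric Bernstein–von Mises for the error standard deviation. *Electron. J. Stat.* **7** 217–243.

Efromovich, S. (2005). Estimation of the density of regression errors. *Ann. Statist.* **33** 2194–2227.

Foster, D. J. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Ann. Statist.* **51** 879–908.

Ghosal, S., Ghosh, J. K. and Van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

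Ghosal, S. and Van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist.* **35** 192–223.

Giné, E. and Zinn, J. (1986). Empirical processes indexed by Lipschitz functions. *Ann. Probab.* **14** 1329–1338.

Jeong, S. (2025). $L_2$-norm posterior contraction in Gaussian models with unknown variance. arXiv:2506.00401.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

Müller, U. U., Schick, A. and Wefelmeyer, W. (2004). Estimating the error distribution function in nonparametric regression. Technical report, arXiv:1810.01645.

Müller, U. U., Schick, A. and Wefelmeyer, W. (2009). Estimating the error distribution function in nonparametric regression with multivariate covariates. *Statist. Probab. Lett.* **79** 957–964.

Pati, D. and Dunson, D. B. (2014). Bayesian nonparametric regression with varying residual density. *Ann. Inst. Statist. Math.* **66** 1–31.

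Rosa, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

Schumaker, L. L. (1981). *Spline Functions: Basic Theory*. Wiley, New York.

Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* **100** 623–640.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses, Volume I*. Springer, Berlin.

Van der Vaart, A. W. and Van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* **36** 1435–1463.
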